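\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}

\title{Sharp Measurement Thresholds for MAP Estimation with\\ Zero-Mean Diagonal Compound Gaussian Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A compound Gaussian (CG) prior writes a signal as the entrywise product of a scale vector and a Gaussian vector. Lyons, Raj, and Cheney proposed taking the scale from a generative network. We determine how many coefficients can be recovered with the best possible generator when the Gaussian factor has zero mean and diagonal covariance, as in their experiments. The generator and its penalty may be nonconvex, of any latent dimension, and designed for the signal being measured. Even so, with $m$ Gaussian measurements and any fixed $\delta>0$, every global maximum a posteriori (MAP) estimate has, with high probability, error at least a $\delta$-dependent constant times the best $(1+\delta)m$-term approximation error. Without noise, a constant generator attains the best $(1-\delta)m$-term error up to such a constant. The threshold is therefore exactly one coefficient per measurement. For arbitrary sensing matrices and uniformly random signal signs, the threshold is exactly two. We prove this second lower bound for posterior means as well, and attain it, without noise, using an ill-conditioned Vandermonde matrix.
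\end{abstract}

\section{Introduction}

\subsection{Motivation}

An underdetermined linear inverse problem can be solved only with prior information. A generative prior confines the solution to the range of a network, and the number of measurements is then governed by the latent dimension~\cite{bora}. Its accuracy stops improving once the error reaches the distance from the signal to that range. A compound Gaussian (CG) prior~\cite{ws} is more flexible, since it models only the sizes of the coefficients.

Lyons, Raj, and Cheney~\cite{lyons} combine the two. Their algorithm, A-CG-GAN, takes the CG scale variable from a generative adversarial network (GAN), and in experiments it does not saturate. They suggest training the generator directly on scales as a route to further improvement. Sparse Bayesian learning~\cite{wipf} and its generative extension~\cite{bock} use priors of the same form. How good can such an estimator become if its generator is as good as possible?

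Existing bounds leave this question open:
\begin{itemize}
\item Lower bounds for generative compressive sensing~\cite{liu,kamath} exhibit a difficult generator. We need a bound that holds for the most helpful one.
\item Analyses of Gaussian mixtures~\cite{yu,renna} average over signals drawn from the prior. Yu and Sapiro~\cite{yu} bound the error from above by an approximation error, and Renna \textit{et al.}~\cite{renna} bound it from below by revealing the mixture component. Neither limits a prior tailored to one signal.
\item Wu and Xu~\cite{wu} find asymptotically optimal weights for ridge regression when the weights are fixed before the measurements are seen. A CG estimator selects its weights from the measurements.
\item The closest barrier is that of Celentano and Montanari~\cite{cm}, for Gaussian designs and convex, permutation-invariant penalties; see~\cite{tan} for convex penalties under other designs. The penalty induced by a generator need have neither property.
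\end{itemize}
No information-theoretic argument can settle the question, because an unrestricted estimator designed for one signal can simply output it. The obstruction has to come from the form of the estimator. Baelde~\cite{baelde} studies a ceiling of this general kind for masks in source separation.

\subsection{Contributions}
Throughout, the Gaussian factor has zero mean and diagonal covariance. For arbitrary generators and scale penalties, we:
\begin{enumerate}
\item Prove that global MAP estimates recover at most one coefficient per Gaussian measurement, for every fixed signal (Theorem~\ref{thm:one}). Oracle least squares matches this.
\item Prove that MAP estimates and posterior means recover at most two coefficients per measurement for every matrix, when the signal has uniformly random signs (Theorem~\ref{thm:two}). The constants are explicit.
\item Construct matrices and CG estimators that recover asymptotically two randomly signed coefficients per noiseless measurement (Theorem~\ref{thm:sharp}).
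\end{enumerate}
Here, recovering $k$ coefficients means attaining an error comparable to the best $k$-term approximation error.

One ingredient is classical. Weighted least-squares solutions obey sign constraints~\cite{stewart,hanke}, and a subspace meets few orthants~\cite{cover}. Proposition~\ref{prop:count} combines these facts. That argument gives no obstruction below two coefficients per measurement, and it does not apply to posterior means. Our theorems instead compare the scales that an estimator selects for signals differing only in sign.

\subsection{Preliminaries}
The measurements are
\begin{equation}
y=Ac+\nu, \label{eq:model}
\end{equation}
where $A\in\R^{m\times n}$ has columns $a_i$, $c\in\R^n$ is the signal, and $\nu$ is noise. A CG prior sets $c=z\odot u$, where $\odot$ is the entrywise product, $u$ is Gaussian, and the scale $z$ is independent of $u$. Given a generator $G$, the estimate of~\cite{lyons} is $\hat c=G(x)\odot u$, where $(x,u)$ minimizes
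\begin{equation}
\tfrac12\norm{y-A(G(x)\odot u)}^2+\mu\norm{G(x)}_1+R_x(x)+\tfrac{\lambda}{2}(u-\mu_u)^T\Sigma_u(u-\mu_u). \label{eq:cost}
\end{equation}
Unmarked norms are Euclidean. We take $\mu_u=0$, let $\Sigma_u$ be positive diagonal, and leave $u$ and $\hat c$ unconstrained. The experiments of~\cite{lyons} use $\mu_u=0$ and $\Sigma_u=I$. We place no restriction on $G$, $R_x$, or the latent domain.

\section{Compound Gaussian Estimators}

Fix $\lambda>0$. For weights $w\in[0,\infty)^n$, define
\[
K_w=A\Diag(w)A^T+\lambda I,\qquad V_w(y)=y^TK_w^{-1}y,\qquad \T_wy=\Diag(w)A^TK_w^{-1}y .
\]
We call $\T_wy$ a \emph{Tikhonov estimate}. We consider two ways of using the data to choose $w$.

A \emph{penalized estimate} is $\T_wy$, where $w$ is any global minimizer of
\begin{equation}
V_w(y)+R(w). \label{eq:pen}
\end{equation}
The penalty $R:[0,\infty)^n\to\R\cup\{\infty\}$ is arbitrary, but not identically infinite.

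Every global minimizer of (\ref{eq:cost}) gives a penalized estimate. Indeed, fix $x$ and set $w_i=G(x)_i^2/(\Sigma_u)_{ii}$. Minimizing the two quadratic terms over $u$ gives the value $\frac\lambda2V_w(y)$ and the estimate $\T_wy$. The remaining terms, multiplied by $2/\lambda$ and minimized over all $x$ with the same $w$, define $R(w)$. Other instances are the lasso, with $R(w)=\sum_iw_i$, and evidence maximization, with $R(w)=\log\det K_w$; see~\cite{wipf}.

A \emph{Bayes estimate} is the posterior mean under the model $w\sim\Pi$, $c\mid w\sim\mathcal N(0,\Diag(w))$, and $\nu\sim\mathcal N(0,\lambda I)$. That is,
\begin{equation}
\hat c=\int \T_wy\,\pi_y(dw),\qquad \pi_y(dw)\propto e^{-V_w(y)/2}(\det K_w)^{-1/2}\,\Pi(dw). \label{eq:bayes}
\end{equation}
Here $\Pi$ is any probability measure for which the integral converges absolutely. The actual signal and noise need not follow this model.

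Finally, A-CG-GAN may stop short of a global minimizer. At any feasible fixed point, its $u$ and $c$ updates give $\lambda\Sigma_uu=z\odot A^T(y-A\hat c)$ and $\hat c=z\odot u$. Such a point is therefore still a Tikhonov estimate.

\section{Recovery Limits}

\subsection{Preliminaries}
We use the following conventions:
\begin{enumerate}
\item Coordinates are ordered so that $|c_1|\ge\cdots\ge|c_n|$, except in the proof of Theorem~\ref{thm:sharp}.
\item $\sigma_k(c)=(\sum_{i>k}c_i^2)^{1/2}$ is the best $k$-term approximation error. It is zero for $k\ge n$.
\item $[k]=\{1,\dots,k\}$, and $p_S$ is the restriction of $p$ to $S$.
\item $h$ is the binary entropy function with natural logarithms.
\item In the \emph{random-sign model}, $A$, $c$, and $\nu$ are fixed, $\epsilon$ is uniform on $\{\pm1\}^n$, and we estimate $\epsilon\odot c$ from $y_\epsilon=A(\epsilon\odot c)+\nu$. The choices of $\lambda$, $R$, and $\Pi$ may depend on $A$ and $c$, but not on $\epsilon$.
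\end{enumerate}
All events under discussion are assumed measurable. Our sharper lower bound uses the following property, which says that row-space vectors cannot concentrate on a few of the leading coordinates.

\begin{assumption}\label{ass:spread}
There are an integer $1\le\ell<k/3$ and a number $\alpha\in(0,1]$ such that $\norm{p_{[k]\setminus E}}\ge\alpha\norm{p_{[k]}}$ for every $p$ in the row space of $A$ and every $E\subset[k]$ with $|E|\le3\ell$.
\end{assumption}

\subsection{Core Lower Bounds and Their Sharpness}
We begin with two propositions. The first holds however the weights are chosen, so it also covers the fixed points of A-CG-GAN.

\begin{proposition}\label{prop:count}
Let $\delta\in(0,1)$, $k\le n$, and $2m\le(1-\delta)k$. Choose $\gamma\in(0,\frac12)$ with $h(\gamma)\le\delta^2/4$. In the random-sign model, with probability at least $1-8\delta^{-2}e^{-\delta^2k/4}$,
\[
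\norm{\T_wy_\epsilon-\epsilon\odot c}^2\ge\gamma\,\sigma_k(c)^2\qquad\text{for all }w\in[0,\infty)^n\text{ and all }\lambda>0 .
\]
\end{proposition}

The second uses global optimality.

\begin{proposition}\label{prop:head}
Let Assumption~\ref{ass:spread} hold for some $k\le n$. In the random-sign model, with probability at least $1-e^{-\ell/8}$, every penalized estimate satisfies
\[
\norm{\hat c-\epsilon\odot c}\ge\frac{\alpha^5\ell^{3/2}}{256\,k}\,|c_k| .
\]
\end{proposition}

The proofs are in Appendices~\ref{app:count} and~\ref{app:head}. Combining the propositions gives our main theorem, in which the signal is deterministic.

\begin{theorem}\label{thm:one}
There is a universal constant $C$ with the following property. In (\ref{eq:model}), let $c$ be fixed, let $A$ have independent $\mathcal N(0,1/m)$ entries, and let $\nu$ be independent of $A$. Fix $\lambda>0$, $\delta\in(0,\frac12]$, and $1\le k\le n$.
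\begin{enumerate}
\item[(a)] Suppose $m\le(1-\delta)k$. Fix any penalty $R$. It may depend on $c$, and it may depend on $A$ provided that negating columns of $A$ leaves it unchanged. With probability at least $1-Ce^{-\delta^3k/C}$, every penalized estimate satisfies
\[
\norm{\hat c-c}\ge C^{-1}\delta^{10}\sigma_k(c).
\]
\item[(b)] Suppose $k\le(1-\delta)m$, and let $w$ be the indicator of $[k]$, which corresponds to a constant generator. With probability at least $1-2e^{-\delta^2m/32}$,
\[
\norm{\T_wy-c}\le\frac{9\sigma_k(c)+4\norm{\nu}}{\delta}+\frac{16\lambda\norm{c}}{\delta^2}.
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:one} is proved in Appendix~\ref{app:one}. Part (b) is the standard bound for oracle least squares, and shows that the threshold $k=m$ is exact. Part (a) involves no latent dimension, Lipschitz constant, or covering number. It includes evidence maximization, since negating columns does not change $K_w$. Choosing the best of $M$ fixed hyperparameter settings after seeing the errors only multiplies the failure probability by $M$.

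Next, we remove all assumptions on the matrix and allow posterior means. The bound holds even when each coordinate's error is capped at the size of that coordinate.

\begin{theorem}\label{thm:two}
In the random-sign model, let $\hat c$ be a Bayes estimate, or a penalized estimate that exists for every $\epsilon$. Set $d_i=\min\{|\hat c_i-\epsilon_ic_i|,|c_i|\}$. Then, for every $A$ and every integer $k\ge2m$,
\[
\E\sum_id_i\ge\frac12\sum_{i>2m}|c_i|,\qquad \E\sum_id_i^2\ge\frac12\Big(1-\frac{4m^2}{k^2}\Big)\sigma_k(c)^2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:two}. For example, the mean squared error is at least $\frac38\sigma_{4m}(c)^2$ under every scale prior. This holds although a single generic noiseless measurement determines $\epsilon\odot c$ when $c$ is known.

Finally, the factor two cannot be lowered. In particular, Theorem~\ref{thm:one}(a) does not extend to all matrices in the random-sign model.

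\begin{theorem}\label{thm:sharp}
Along a sequence $n\to\infty$, there are matrices with $m=(\frac12+o(1))n$ rows, signals $c\in\{0,1\}^n$ with $\norm c^2=(1-o(1))n$, and choices of $\lambda>0$ and $R$ such that the following holds. In the noiseless random-sign model, with probability $1-o(1)$, the penalized estimate is unique and
\[
\norm{\hat c-\epsilon\odot c}^2=O(n^{5/6}).
\]
A Bayes estimate attains the same error bound.
\end{theorem}

The construction is in Appendix~\ref{app:sharp}. Its matrix is extremely ill-conditioned and it uses exponentially many scales, so it is not a practical design.

\section{Examples}

\subsection{A Perfect Generator}
Let $G(x)=Ux$, where $U\in\R^{n\times d}$ has orthonormal columns, and suppose that $c=Ux^*$ has entries $\pm1$. Least squares over the range of $G$ recovers $c$ almost surely from $d$ noiseless Gaussian measurements.

Now fix $\delta\in(0,\frac12)$ and let $m\le(1-2\delta)n$. Theorem~\ref{thm:one}(a), with $k=\lceil(1-\delta)n\rceil$, shows that every minimizer of (\ref{eq:cost}) has relative error bounded away from zero, with probability tending to one. Replacing $G$ by any other generator does not help. The requirement has risen from $d$ measurements to $(1-o(1))n$.

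The zero mean matters here. With $\mu_u=\mathbf1$, $\mu=0$, and $R_x=0$, the cost (\ref{eq:cost}) vanishes exactly when $u=\mathbf1$ and $AUx=y$. Then $d$ measurements suffice again.

\subsection{Comparison with No Generator}
For a fixed signal, basis pursuit attains error $O(\sigma_k(c))$ with high probability from $m'$ noiseless Gaussian measurements, provided $C'k\log(en/k)\le m'\le n/C'$ for a universal constant $C'$~\cite{woj}. Take $k=2m$ and $\delta=\frac12$ in Theorem~\ref{thm:one}(a). In this range, and up to a constant factor in the error, the best generator saves at most a factor $O(\log(en/m))$ in measurements over a method that uses none.

\subsection{Nonnegative Images in Tomography}
Some sign symmetry, in the matrix or in the signal, is necessary. Suppose $A^Tq_0=\mathbf1$ for some $q_0$, as for a mass-conserving Radon matrix in the pixel basis. Let $\overline G$ take values in $[0,1]^n$, and suppose $\norm{A(g-g')}\ge\kappa\norm{g-g'}$ on its range, with $\kappa>0$. Let $c=\overline G(x^*)$ and $y=Ac$.

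Use the scale $z=\overline G(x)^{1/2}$, taken entrywise, with $\Sigma_u=I$ and scale penalty $\frac\lambda2\norm z^2$. Up to a constant, the cost is
\[
\tfrac12\norm{y-\lambda q_0-A(z\odot u)}^2+\tfrac\lambda2\norm{u-z}^2 .
\]
At $x=x^*$ and $u=z$ this equals $\frac12\lambda^2\norm{q_0}^2$. Any minimizer therefore has $\norm{\hat c-\overline G(\hat x)}\le\sqrt\lambda\norm{q_0}$ and $\norm{A(\hat c-c)}\le2\lambda\norm{q_0}$. Hence $\norm{\hat c-c}=O(\sqrt\lambda)$ as $\lambda\to0$, however dense $c$ is. This use of a constant vector in the row space is familiar from nonnegative sparse recovery~\cite{bez}.

\section{Conclusion and Future Work}

For zero-mean diagonal CG priors, the best generator yields exactly one coefficient per Gaussian measurement under global MAP estimation. With random signs and the best matrix, it yields exactly two per noiseless measurement. Better scale training can move an estimator toward these limits, but cannot pass them. The examples show two ways around them: a nonzero mean, and known signs that are compatible with the matrix.

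Two questions remain. We have not optimized the factor $\delta^{10}$, and we do not know whether fixed weights proportional to $c_i^2$ are asymptotically optimal, including the constant, among all penalized estimates. For posterior means under Gaussian measurements, our results place the threshold between one and two without determining it.

\section{Appendix}

Signs can be absorbed into $\epsilon$, so we assume $c\ge0$ whenever we work in the random-sign model.

\subsection{Preliminary Tools}

\begin{lemma}[\cite{ds}]\label{lem:gauss}
Let $X\in\R^{N\times M}$, $N\ge M$, have independent standard normal entries. For $t\ge0$, each of the events $s_{\min}(X)<\sqrt N-\sqrt M-t$ and $s_{\max}(X)>\sqrt N+\sqrt M+t$ has probability at most $e^{-t^2/2}$.
\end{lemma}

The next identity drives both Proposition~\ref{prop:head} and Theorem~\ref{thm:sharp}.

\begin{lemma}\label{lem:flip}
Let $\lambda\ge0$ and let $K_w$ be invertible. For $v\in\R^n$ and $s\in\{\pm1\}^n$, put $y=Av+\nu$ and $y'=A(s\odot v)+\nu$. Set $q=K_w^{-1}y$, $p=A^Tq$, and $e=\T_wy-v$. Then, writing $p'=A^Tq'$,
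\begin{equation}
V_w(y')-V_w(y)=\max_{q'}\Big\{2\langle p',e-s\odot e\rangle-\sum_iw_i(s_ip_i-p_i')^2-\lambda\norm{q-q'}^2\Big\}. \label{eq:flip}
\end{equation}
\end{lemma}
\begin{proof}
We have $y=A(w\odot p)+\lambda q$ and $v=w\odot p-e$. Hence
\[
y'=A(s\odot w\odot p)+\lambda q+A(e-s\odot e).
\]
Substitute this into
\[
V_w(y')=\max_{q'}\Big\{2\langle q',y'\rangle-\sum_iw_i(p_i')^2-\lambda\norm{q'}^2\Big\}
\]
and subtract $V_w(y)=\sum_iw_ip_i^2+\lambda\norm q^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:count}}\label{app:count}
Every Tikhonov estimate has the form $w\odot A^Tq$. Define $\chi_i(q)=1$ if $\langle a_i,q\rangle>0$, and $\chi_i(q)=-1$ otherwise. If $\chi_i(q)\ne\epsilon_i$, the error in coordinate $i$ is at least $c_i$. Let $N_j(q)$ count these mismatches in $[j]$.

Homogeneous halfspaces in $\R^m$ have VC dimension $m$. By Sauer's lemma~\cite{sauer}, $\chi(q)_{[j]}$ therefore takes at most $\sum_{i\le m}\binom ji$ values. For $j\ge k$, Hoeffding's inequality bounds this number by $2^je^{-\delta^2j/2}$. A Hamming ball of radius $\gamma j$ has at most $e^{h(\gamma)j}$ points. Thus
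\[
\Pr\Big\{\min_qN_j(q)\le\gamma j\Big\}\le e^{-\delta^2j/4}.
\]
The sum of these bounds over $j\ge k$ is at most $8\delta^{-2}e^{-\delta^2k/4}$. Outside these events, summation by parts with $c_{n+1}=0$ gives, for every $q$,
\[
\sum_{i:\chi_i(q)\ne\epsilon_i}c_i^2=\sum_{j=1}^n(c_j^2-c_{j+1}^2)N_j(q)\ge\gamma\sum_{j=k}^nj(c_j^2-c_{j+1}^2)=\gamma\big(kc_k^2+\sigma_k(c)^2\big).
\]
This proves the proposition. \qed

\subsection{Proof of Proposition~\ref{prop:head}}\label{app:head}
Assume $c_k>0$, since otherwise there is nothing to prove. Put $S=[k]$ and $\eta=\alpha^5\ell/(256k)$, and condition on the signs outside $S$. Call a sign pattern \emph{good} if some penalized estimate for it has error at most $\eta c_k\sqrt\ell$. We show that the fraction of good patterns is at most $e^{-\ell/8}$. We may assume that one exists.

\textbf{Step 1: eliminating the penalty.}
Choose a good pattern $\epsilon$ for which the optimal value of (\ref{eq:pen}) is smallest. Let $w$ be a minimizer witnessing that it is good. Define $p$ and $e$ as in Lemma~\ref{lem:flip}, with $v=\epsilon\odot c$. Let $\mathcal G$ be the set of $s$, equal to $1$ outside $S$, for which $s\odot\epsilon$ is good.

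For $s\in\mathcal G$, the choice of $\epsilon$ gives
\[
V_w(y_{s\odot\epsilon})+R(w)\ge V_w(y_\epsilon)+R(w).
\]
The finite term $R(w)$ cancels. By Lemma~\ref{lem:flip}, there is a row-space vector $p^s$ with
\begin{equation}
\sum_iw_i(s_ip_i-p^s_i)^2\le2\langle p^s,e-s\odot e\rangle\le4\eta c_k\sqrt\ell\,\norm{p^s_S}. \label{eq:near}
\end{equation}

\textbf{Step 2: eliminating the weights.}
At most $4\eta^2\ell\le\ell$ indices in $S$ have $|e_i|>c_k/2$. All other indices in $S$ satisfy $w_i|p_i|\ge c_k/2$. In particular, $p_S\ne0$.

Remove those exceptional indices from $S$, together with the $\ell$ indices in $S$ of largest $|p_i|$. Call the remainder $T$. On $T$ we have $|p_i|\le\norm{p_S}/\sqrt\ell$, and hence $w_i\ge c_k\sqrt\ell/(2\norm{p_S})$. Inequality (\ref{eq:near}) now gives
\[
\norm{(s\odot p-p^s)_T}^2\le8\eta\norm{p_S}\norm{p^s_S}.
\]
This inequality is homogeneous, so we divide $p$ and every $p^s$ by $\norm{p_S}$ and assume $\norm{p_S}=1$.

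Let $X=\alpha\norm{p^s_S}$. By Assumption~\ref{ass:spread} and $\eta\le\alpha/16$,
\[
X\le\norm{p^s_T}\le1+\sqrt{X/2}.
\]
Thus $X\le2$, and
\begin{equation}
\norm{(s\odot p-p^s)_T}\le4\sqrt{\eta/\alpha}\qquad\text{for every }s\in\mathcal G. \label{eq:close}
\end{equation}

\textbf{Step 3: counting.}
Let $U$ consist of the $\ell$ indices in $T$ of largest $|p_i|$. Assumption~\ref{ass:spread} gives $\norm{p_{T\setminus U}}\ge\alpha$. Therefore $|p_i|\ge\alpha/\sqrt k$ on $U$.

Suppose $s,s'\in\mathcal G$ agree outside $U$ and differ in $D$ positions. Put $f=p^s-p^{s'}$ and $\theta=8\sqrt{\eta/\alpha}$. By (\ref{eq:close}),
\[
\norm{((s-s')\odot p-f)_T}\le\theta .
\]
It follows that $\norm{f_{T\setminus U}}\le\theta$. Since $f$ lies in the row space, Assumption~\ref{ass:spread} gives $\norm{f_S}\le\theta/\alpha$. Consequently,
\[
2\alpha\sqrt{D/k}\le\norm{(s-s')\odot p}\le2\theta/\alpha,\qquad\text{so}\qquad D\le64k\eta/\alpha^5=\ell/4 .
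\]
For each choice of signs outside $U$, the members of $\mathcal G$ thus lie in one Hamming ball of radius $\ell/4$ in $\{\pm1\}^U$. By Hoeffding's inequality, this ball has relative size at most $e^{-\ell/8}$. \qed

\subsection{One Coefficient per Measurement (Proof of Theorem~\ref{thm:one})}\label{app:one}

\begin{lemma}\label{lem:spread}
There is a universal $\kappa>0$ with the following property. Let $A$ be Gaussian as in Theorem~\ref{thm:one}, let $m\le(1-\delta)k$, and suppose $\ell=\lfloor\kappa\delta^3k\rfloor\ge1$. Then Assumption~\ref{ass:spread} holds with $\alpha=\delta/24$, with probability at least $1-2e^{-\delta^2k/256}$.
\end{lemma}
\begin{proof}
Since $h(x)\le3x^{2/3}$, we can choose $\kappa$ so that $3\ell\le\delta k/4$ and $\binom{k}{3\ell}\le e^{\delta^2k/256}$. Let $X$ have rows $\sqrt m\,a_i^T$ for $i\in[k]$.

We have $\sqrt{k-3\ell}-\sqrt m\ge\delta\sqrt k/4$. By Lemma~\ref{lem:gauss}, deleting any given $3\ell$ rows leaves smallest singular value at least $\delta\sqrt k/8$, except with probability $e^{-\delta^2k/128}$. Also, $s_{\max}(X)\le3\sqrt k$ except with probability $e^{-k/2}$. A union bound completes the proof.
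\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
For (a), condition on $\nu$. The matrix $A\Diag(\epsilon)$ has the same law as $A$, and has the same $K_w$ and $R$. Estimating $c$ with this matrix gives the same error norms as estimating $\epsilon\odot c$ with $A$. It therefore suffices to work in the random-sign model, conditionally on $A$.

If $\kappa\delta^3k<1$, the probability bound is vacuous for large $C$. Otherwise $\ell\ge\kappa\delta^3k/2$ in Lemma~\ref{lem:spread}. That lemma and Proposition~\ref{prop:head} give
\[
\norm{\hat c-\epsilon\odot c}\ge\kappa'\delta^{10}\sqrt k\,|c_k|
\]
for a universal $\kappa'>0$, except with probability $2e^{-\delta^2k/256}+e^{-\ell/8}$.

If $4k\le n$, apply Proposition~\ref{prop:count} with $4k$ in place of $k$, with $\frac12$ in place of $\delta$, and with $\gamma=1/100$. It gives $\norm{\hat c-\epsilon\odot c}\ge\sigma_{4k}(c)/10$, except with probability $32e^{-k/4}$. If $4k>n$, this inequality is trivial. Part (a) now follows from
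\[
\sigma_k(c)^2\le3kc_k^2+\sigma_{4k}(c)^2 .
\]

For (b), let $S=[k]$, let $A_S$ be the corresponding columns, and put $r=A_{S^c}c_{S^c}+\nu$. By Lemma~\ref{lem:gauss}, with the stated probability, $s_{\min}(A_S)\ge\delta/4$ and $\norm r\le2\sigma_k(c)+\norm\nu$. The estimate vanishes outside $S$, and
\[
\hat c_S-c_S=(A_S^TA_S+\lambda I)^{-1}(A_S^Tr-\lambda c_S).
\]
The error is therefore at most $\sigma_k(c)+4\norm r/\delta+16\lambda\norm c/\delta^2$.
\end{proof}

\subsection{Two Coefficients per Measurement (Proof of Theorem~\ref{thm:two})}\label{app:two}
Define the leverage scores $\tau_i(w)=w_ia_i^TK_w^{-1}a_i$. They lie in $[0,1]$, and their sum is $\operatorname{tr}(I-\lambda K_w^{-1})\le m$. For a penalized estimate, let $\pi_y$ be the point mass at the selected weights. In both cases $\hat c(y)=\int\T_wy\,\pi_y(dw)$. Put $\bar\tau_i(y)=\int\tau_i\,d\pi_y$.

\begin{lemma}\label{lem:edge}
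Let $c_i>0$. Of any two sign patterns differing only at $i$, at least one satisfies $\epsilon_i\hat c_i(y_\epsilon)\le c_i\bar\tau_i(y_\epsilon)$.
\end{lemma}
\begin{proof}
Write the two measurements as $y^\pm=y^0\pm c_ia_i$, and set $b(w)=a_i^TK_w^{-1}y^0$. Then
\[
(\T_wy^\pm)_i=w_ib(w)\pm c_i\tau_i(w),\qquad V_w(y^+)-V_w(y^-)=4c_ib(w).
\]
If both patterns violate the claim, then
\begin{equation}
\int w_ib\,d\pi_{y^+}>0>\int w_ib\,d\pi_{y^-}. \label{eq:both}
\end{equation}

For a penalized estimate with selected weights $w^\pm$, adding the two optimality inequalities gives $b(w^+)\le b(w^-)$. This contradicts (\ref{eq:both}).

For a Bayes estimate, $d\pi_{y^-}=Z^{-1}e^{2c_ib}\,d\pi_{y^+}$ for some $Z>0$. Since $be^{2c_ib}\ge b$ for every real $b$,
\[
Z\int w_ib\,d\pi_{y^-}\ge\int w_ib\,d\pi_{y^+},
\]
which again contradicts (\ref{eq:both}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
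For each $i$ with $c_i>0$, choose one pattern from every pair as in Lemma~\ref{lem:edge}. The chosen patterns form an event $\mathcal E_i$ of probability $\frac12$, on which $d_i\ge c_i(1-\bar\tau_i)$. Set $\theta_i=\E[\bar\tau_i\mid\mathcal E_i]$, with $\theta_i=0$ if $c_i=0$. Then $\theta_i\in[0,1]$ and $\sum_i\theta_i\le2m$. By Jensen's inequality,
\[
\E d_i\ge\tfrac12c_i(1-\theta_i),\qquad \E d_i^2\ge\tfrac12c_i^2(1-\theta_i)^2 .
\]
The first assertion follows because $\sum_ic_i\theta_i$ is at most the sum of the $2m$ largest entries of $c$.

For the second, assume $k\le n$ and set $\beta=1-2m/k$. Using $(1-\theta)^2\ge2\beta(1-\theta)-\beta^2$,
\begin{align*}
\sum_ic_i^2(1-\theta_i)^2&\ge\sum_i\min\{c_i^2,c_k^2\}(1-\theta_i)^2\\
&\ge(2\beta-\beta^2)\big(kc_k^2+\sigma_k(c)^2\big)-4\beta mc_k^2\\
&=(2\beta-\beta^2)\sigma_k(c)^2+\beta^2kc_k^2 .
\end{align*}
Finally, $2\beta-\beta^2=1-4m^2/k^2$.
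\end{proof}

\subsection{Sharpness (Proof of Theorem~\ref{thm:sharp})}\label{app:sharp}
A random sign sequence has about half as many sign changes as entries, so a polynomial of about that degree reproduces it. This supplies accurate weights for each typical sequence. The difficulty is to make one penalty select the right weights every time. The following lemma reduces this to ordering the sequences.

\begin{lemma}\label{lem:list}
Let $y^1,\dots,y^M$ be measurements, and let $w^1,\dots,w^M$ be weights with $A\Diag(w^j)A^T$ invertible. Suppose that, at $\lambda=0$, we have $V_{w^j}(y^j)<V_{w^j}(y^l)$ whenever $j<l$. Then there are $\lambda>0$ and $R$ for which the penalized estimate at each $\pm y^j$ is unique and arbitrarily close to the $\lambda=0$ estimate $\pm\T_{w^j}y^j$. A Bayes estimate achieves the same approximation.
\end{lemma}
\begin{proof}
Choose $b_j$ above $V_{w^j}(y^j)$ and below $V_{w^j}(y^l)$ for all $l>j$. For $\beta_j>0$, set $R(w^j/\beta_j)=-\beta_jb_j$, and set $R=\infty$ elsewhere. At $\lambda=0$, rescaling the weights does not change the estimate, and candidate $j$ has cost $\beta_j(V_{w^j}(y)-b_j)$.

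At $\pm y^j$, all earlier candidates have positive cost and candidate $j$ has negative cost. Choose $\beta_M,\dots,\beta_1$ in this order, each so large that candidate $j$ also beats all later candidates there. These finitely many strict inequalities persist for small $\lambda>0$, and the estimates are continuous in $\lambda$.

For the Bayes estimate, divide $\lambda$ and all candidate weights by $\beta$. This preserves the Tikhonov estimates and multiplies $V$ by $\beta$. Give each candidate prior mass proportional to $(\det K_w)^{1/2}e^{-\beta R(w)/2}$. As $\beta\to\infty$, the posterior in (\ref{eq:bayes}) concentrates on the unique minimizer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\textbf{Step 1: the matrix and signal.}
Let $\ell$ be a large integer, and set
\[
N=\ell^6,\quad N_0=7\ell^5,\quad J=\ell^5,\quad F=12\ell^4,\quad r=\lceil\ell/2+\ell^{2/3}\rceil,\quad m=\ell^5r+2J .
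\]
For large $\ell$ we have $\ell-r\ge\ell/3+1$, $J>4F+1$, and $m\le N$. Split $[N]$ into $\ell^5$ consecutive blocks of length $\ell$. Let $D$ consist of the first $r$ indices of every block.

Let $t_i=L^i$, where $L$ will be taken sufficiently large after $\ell$ is fixed. Constants in $\lesssim$, $\gtrsim$, and $\asymp$ may depend on $\ell$, but not on $L$. Define
\[
H(t)=\prod_{i\in D}(t+t_i),\qquad\widetilde H(t)=\prod_{i\in[N]\setminus D}(t+t_i),\qquad a_i=\frac{(1,t_i,\dots,t_i^{m-1})^T}{t_i^{2J}H(t_i)} .
\]
The matrix $A'=[a_1\cdots a_N]$ has full row rank. Append the column $a_0=\sum_{i=1}^{N_0}a_i$ to obtain $A$, so that $n=N+1$.

Let $c_i=0$ for $1\le i\le N_0$, and let all other entries, including $c_0$, equal $1$. Then $y_\epsilon=A'v$, where $v_i=\epsilon_0$ for $i\le N_0$ and $v_i=\epsilon_i$ for $i>N_0$. Coordinate $0$ will always receive weight zero, so we work with $A'$ and $v$. Lemma~\ref{lem:list} treats $\pm y$ together, so we may assume $v_1=1$.

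Call $j\ge2$ a \emph{change} of $v$ if $v_j\ne v_{j-1}$. All changes exceed $N_0$, and the change indicators for $j>N_0$ are independent fair bits. Call $v$ \emph{typical} if every block contains at most $r-1$ changes, and at most $\ell/3$ changes $j$ for which $j-1$ is not a change. These two counts have means at most $\ell/2$ and $\ell/4+1$. The bounded differences inequality and a union bound show that $v$ is typical with probability $1-O(\ell^5e^{-\ell^{1/3}})$. Fix a typical $v$ in Steps 3--5.

\textbf{Step 2: controlling products.}
Assign position $\rho$ to a factor $t\pm L^\rho$, and position $j$ to the factor $t-(1-L^{-J})t_j$. Factors $t-L^\rho$ will be used only with $\rho\in\mathbb Z+\frac12$. At $t=t_i$, a factor of position $\rho$ has magnitude $\asymp L^{\max(i,\rho)}$. The only exception is the factor $t-(1-L^{-J})t_j$ at $t=t_j$, where it is smaller by $L^{-J}$.

Suppose a block has $g\le\ell$ reference indices and at most $g-1$ prescribed factors. Suppose the positions of these factors are of the form $j$ or $j-\frac12$, with $j$ in the block. To \emph{complete} them, add factors $t+L^\rho$ with $\rho$ in the block until there are $g-1$ factors. Then add one more factor $t+L^\rho$, choosing $\rho\in\R$ so that the sum of all positions equals the sum of the reference indices. This last position is within $\ell^2$ of the block.

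The function
\[
\xi\longmapsto\sum_{\text{positions }\rho}\max(\xi,\rho)-\sum_{\text{reference indices }i}\max(\xi,i)
\]
is $\ell$-Lipschitz and vanishes at distance more than $\ell^2$ from the block. Its magnitude is thus at most $3\ell^3$. At most $4\ell$ blocks contribute at any $\xi$. The sum of these functions over any set of blocks is therefore bounded in magnitude by $F$.

\textbf{Step 3: a row-space vector.}
In each block, prescribe the factor $t-(1-L^{-J})t_j$ for every change $j$. Complete these factors using the block's $r$ indices in $D$ as references. Let $P$ be the product over all blocks, which has degree $\ell^5r$. With a suitable overall sign,
\[
p_i=\pm\frac{P(t_i)}{t_i^{2J}H(t_i)}
\]
defines a vector in the row space of $A'$ with sign pattern $v$. Step 2 gives
\begin{equation}
|p_i|\lesssim L^{F-2Ji}\quad\text{for all }i,\qquad |p_j|\gtrsim L^{-F-J-2Jj}\quad\text{at every change }j. \label{eq:p}
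\end{equation}

\textbf{Step 4: a kernel vector.}
For every pair of consecutive changes $j'<j$ with $j-j'$ even, prescribe the factor $t-L^{j-1/2}$ in the block of $j$. In this case $j-1$ is not a change, so each block receives at most $\ell/3\le\ell-r-1$ factors. Complete the factors in each block beyond $N_0$, using its $\ell-r$ indices outside $D$ as references.

Let $Q$ be the product of these factors and $t^{7\ell^4(\ell-r)}$. It has degree $N-\ell^5r$ and is divisible by $t^{2J+1}$. Define
\[
e_i=\pm L^{-F-1}\frac{H(t_i)Q(t_i)}{t_i\prod_{l\in[N]\setminus\{i\}}(t_i-t_l)} .
\]
For $0\le k<m$, the polynomial $f(t)=t^{k-2J-1}Q(t)$ has degree at most $N-2$. Lagrange interpolation gives $\sum_if(t_i)/\prod_{l\ne i}(t_i-t_l)=0$. Hence $A'e=0$. This is the usual duality for generalized Reed--Solomon codes.

The denominator of $e_i$ alternates in sign. By the choice of the positive roots of $Q$, the signs of $e$ at consecutive changes are opposite. The same is true of $v$. We can therefore choose the overall sign so that $v_je_j<0$ at every change.

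Moreover, $|e_i|\asymp L^{-F-1}|Q(t_i)|/\widetilde H(t_i)$. The initial blocks contribute the factor $\prod_{l\in[N_0]\setminus D}t_i/(t_i+t_l)$ to this ratio. That factor is at most $1$, and is $\asymp1$ for $i>N_0$. Step 2 now gives
\begin{equation}
\norm e_\infty\lesssim L^{-1},\qquad -v_je_j\gtrsim L^{-2F-1}\quad\text{at every change }j. \label{eq:e}
\end{equation}

For large $L$, the weights $w_i=(v_i+e_i)/p_i$ satisfy $0<w_i\le2/|p_i|$. Since $p$ lies in the row space and $A'(w\odot p)=A'v$, the Tikhonov estimate at $\lambda=0$ is exactly $v+e$.

\textbf{Step 5: the ordering.}
At the first index where two sequences differ, exactly one of them has a change. Let that sequence come first. This is a lexicographic order on the change indicators.

Suppose $v$ precedes $v'$, with first difference at $j$. Put $s=v\odot v'$, so that $s_i=1$ for $i<j$ and $s_j=-1$. With $\zeta=(1-L^{-J})t_j$, define
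\[
p_i'=p_i\Big(1-2\,\frac{t_j-\zeta}{t_i-\zeta}\Big(\frac{t_i}{t_j}\Big)^{J}\Big).
\]
Since $P(\zeta)=0$ and $\deg P+J-1<m$, the vector $p'$ lies in the row space of $A'$. It satisfies $p_j'=-p_j$, and $|p_i'-p_i|\lesssim|p_i|L^{J(i-j-1)}$ for $i\ne j$.

Write $\Delta=L^{F-2J(j+1)}$. By (\ref{eq:p}),
\[
w_i(p_i'-p_i)^2\lesssim\Delta\quad(i\ne j),\qquad |p_i|+|p_i'|+w_ip_i^2\lesssim\Delta\quad(i>j).
\]
Use $p'$ as a test vector in (\ref{eq:flip}), with $\lambda=0$. The coordinates other than $j$ contribute an amount of magnitude $\lesssim\Delta$. By (\ref{eq:p}) and (\ref{eq:e}), coordinate $j$ contributes
\[
-4p_je_j\gtrsim L^{-3F-1-J-2Jj}=L^{J-4F-1}\Delta .
\]
As $J>4F+1$, we obtain $V_w(A'v')>V_w(A'v)$ for large $L$. There are finitely many pairs, so one $L$ works for all of them.

\textbf{Step 6: conclusion.}
Apply Lemma~\ref{lem:list} to the typical sequences in this order. For each typical pattern and its negative, the resulting estimate is zero at coordinate $0$ and arbitrarily close to $\pm(v+e)$ elsewhere. For large $L$, its squared error is at most $N_0+2=O(n^{5/6})$. Finally, $m/n\to\frac12$ and $\norm c^2/n\to1$ as $\ell\to\infty$.
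\end{proof}

\end{document}
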